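# Bounds on the dimension of exact quadratic reformulations of a sum of linear fractional functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

To minimize a sum of $N$ linear ratios over a polytope in $\mathbb R^n$, one commonly passes to a quadratically constrained program with one new variable per ratio. We ask how many new variables are needed if minimizing over them must return the objective at every feasible point. We show that $8N^{n/(n+2)}$ always suffice, which is sublinear in every fixed dimension. For the lower bounds we assume that the polytope has interior points. If the linear parts of the numerators and denominators are linearly independent, exactly $N$ variables are needed. For denominators in general position and almost all numerators, at least a constant times $\min\{n,N\}^{2/3}N^{1/3}$ are needed, and at least $N-O(N^{4/5})$ when $n\ge N$. For such data and $n=1$, the order is therefore $N^{1/3}$. The lower bounds allow any finite number of constraints and require no constraint qualification. For fixed $n\ge2$ the exact exponent remains open.

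**Keywords:** Global optimization; Sum of linear ratios; Quadratic reformulation; Auxiliary variables; Lower bounds

## 1 Introduction

We study the problem

$$
(\mathrm{FP}):\quad \min_{y\in D}\ F(y)=\sum_{i=1}^N f_i(y),\qquad f_i(y)=\frac{a_i(y)}{b_i(y)}=\frac{c_i^\top y+c_{0i}}{d_i^\top y+d_{0i}},
$$

where $D\subset\mathbb R^n_+$ is a nonempty polytope on which every $b_i$ is positive.

Shen and Lu [1] attach a variable to each reciprocal $1/b_i$. This gives an equivalent problem (P) with bilinear constraints in $n+N+1$ variables, which they solve by dividing and reducing boxes. They observe that earlier methods, such as [2, 3], search a space that grows with $N$. The space of (P) grows too: their largest test has $n=3$ and $N=1500$, so its boxes have 1504 edge directions. Is one variable per ratio necessary?

**Definition 1.1** A *quadratic lift* of $F$ with $k$ auxiliary variables is a finite list of real polynomials $q_0,\dots,q_m$ of degree at most two in $(y,w)\in\mathbb R^n\times\mathbb R^k$ such that

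$$
F(y)=\min_w\{q_0(y,w): q_l(y,w)\le0,\ l=1,\dots,m\}\quad\text{for every }y\in D, \tag{1.1}
$$

the minimum being attained. The least possible $k$ is denoted by $\kappa(F)$.

An equation is written as two inequalities. We require (1.1) at every $y$ because otherwise one could solve (FP) and simply write down the answer. The equations $w_ib_i=a_i$ with objective $\sum_i w_i$ show that $\kappa(F)\le N$.

The quadratic reformulations of (FP) known to us all use a number of variables at least linear in $N$; see [4, 5] for recent work on reformulating fractional programs. Bugarin, Henrion and Lasserre [6] avoid new variables by using one measure per ratio, but this leaves the class of quadratic programs. One can also clear all denominators and apply the evaluation scheme of Paterson and Stockmeyer [7]. This gives $O(N^{n/2})$ variables for fixed $n$, which improves the order only for $n=1$.

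The closest analogue of our question concerns unconstrained quadratizations of functions of binary variables, for which Anthony et al. [8] found the worst-case order of the number of auxiliary variables. We know of no earlier lower bound for lifts of (FP).

Say that the denominators are *in general position* if any $\min\{n,N\}$ of the vectors $d_i$ are linearly independent and no $n+1$ of the hyperplanes $b_i=0$ have a common point. "Almost all" refers to Lebesgue measure on the coefficients.

**Theorem 1.2**

(i) *Every instance satisfies $\kappa(F)\le 8N^{n/(n+2)}$ and, for $N\ge2$, $\kappa(F)=O\big(N\log(n+1)/\log N\big)$ with an absolute constant. Moreover, $\kappa(F)<N$ whenever $N\ge n^2+n+2$.*

(ii) *If $D$ has interior points and $c_1,\dots,c_N,d_1,\dots,d_N$ are linearly independent, then $\kappa(F)=N$.*

(iii) *Let $D$ have interior points, let the denominators be in general position, and put $M=\min\{n,N\}$. For almost all numerators,*

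$$
\kappa(F)>M-(6M^4)^{1/5}\qquad\text{and}\qquad \kappa(F)\ge\gamma\,M^{2/3}N^{1/3},
$$

*where $\gamma>0$ is an absolute constant.*

Thus, for generic data, one variable per ratio is exactly optimal when $n\ge2N$ and asymptotically optimal when $n\ge N$. When $n=N^{o(1)}$, a vanishing fraction of these variables suffices for every instance.

The construction combines the baby steps and giant steps of [7] with a grouping of the ratios. The lower bounds adapt two measures from algebraic complexity. One is the slice rank of a form, which has been used against branching programs [9]. The other is the dimension of a span of products, due to Shoup and Smolensky [10] and used in a similar way by Raz [11]. A lift is an optimization problem, possibly degenerate, rather than a computation, so these measures do not apply directly. We connect them to lifts through Lagrange multipliers.

Section 2 gives the construction. Section 3 develops three operations on lifts, and Sect. 4 derives the lower bounds from them. Section 5 evaluates the bounds at the problem sizes of [1], and Sect. 6 describes what remains open.

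## 2 Equivalent problems of small dimension

**Theorem 2.1** *For all positive integers $B$ and $K$, the function $F$ has a quadratic lift with*

$$
k=2\Big\lceil \frac NK\Big\rceil+B^n+\binom{\lfloor K/B\rfloor+n}{n}-n-2 \tag{2.1}
$$

*auxiliary variables. Its objective is linear, and its constraints are $k$ equations that determine $w$ uniquely from $y\in D$. If $B=1$, the first term of (2.1) can be halved.*

*Proof* Consider the two sets of monomials

$$
\mathcal M_1=\{y^\alpha:0\le\alpha_j<B\text{ for all }j\},\qquad 
\mathcal M_2=\{y^{B\beta}:|\beta|\le\lfloor K/B\rfloor\}.
$$

They have only $1$ in common, and their union $\mathcal M$ contains $y_1,\dots,y_n$.

Each member of $\mathcal M$ of degree at least two is a product of two members of smaller degree. In $\mathcal M_1$, split off a factor $y_j$. In $\mathcal M_2$, write $y_j^B=y_j\cdot y_j^{B-1}$, and split off a factor $y_j^B$ when $|\beta|\ge2$. Introduce one variable and one product equation for each such member. This takes

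$$
|\mathcal M|-n-1=B^n+\binom{\lfloor K/B\rfloor+n}{n}-n-2
$$

variables.

Dividing exponents by $B$ with remainder writes every monomial of degree at most $K$ as a member of $\mathcal M_1$ times a member of $\mathcal M_2$. Hence every polynomial in $y$ of degree at most $K$ is a quadratic expression in the variables now available.

Partition the ratios into $\lceil N/K\rceil$ groups $S_t$ of size at most $K$, and set

$$
R_t=\prod_{i\in S_t}b_i,\qquad P_t=\sum_{i\in S_t}a_i\prod_{j\in S_t\setminus\{i\}}b_j .
$$

Both have degree at most $K$. Let $\hat R_t$ and $\hat P_t$ be their quadratic expressions. Add variables $r_t,w_t$ and the equations

$$
r_t=\hat R_t,\qquad r_tw_t=\hat P_t .
$$

Since $R_t>0$ on $D$, these force $w_t=\sum_{i\in S_t}f_i(y)$. The objective $\sum_t w_t$ completes the lift. If $B=1$, then $\hat R_t$ is affine and $r_t$ can be eliminated. □

*Proof of Theorem 1.2(i)* Put $X=N^{n/(n+2)}$. If $N<2^{n+2}$, then $\kappa(F)\le N<4X$. Otherwise take $B=\lfloor N^{1/(n+2)}\rfloor\ge2$ and $K=B^2-1$. Then

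$$
\binom{B-1+n}{n}\le B^n\le X,\qquad \frac NK<X\,\frac{(B+1)^2}{B^2-1}\le3X,
$$

so (2.1) is at most $8X$.

The second bound follows from $\kappa(F)\le N$ if $N<(n+1)^2$. Otherwise take $B=1$ and $K=\lfloor\log N/(2\log(n+1))\rfloor$, and use $\binom{K+n}{n}\le(n+1)^K\le\sqrt N$.

Finally, $B=1$ and $K=2$ give $\lceil N/2\rceil+n(n+1)/2$ variables. This is less than $N$ when $N\ge n^2+n+2$. □

**Remark 2.2** These lifts can be put in the form (P) of [1]. Adding multiples of $b_i$ to $a_i$ makes the numerators positive and changes $F$ by a constant. All variables of the lift then lie in a box in the nonnegative orthant. Separating positive and negative coefficients writes each constraint as a difference of increasing functions, and one further variable carries the objective. For fixed $n$ and rational data, the lifts in Theorem 1.2(i) can be computed in polynomial time.

## 3 Three operations on a lift

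From now on $D$ has interior points. We use the following standard facts about semialgebraic sets [12].

- They are closed under first-order definitions, and one of positive measure has interior points.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on a nonempty open set is analytic on some ball.
- If $U$ is nonempty and open, then in any finite semialgebraic partition of $U\times(0,1)$ some part contains $V\times(0,\tau_0)$, with $V$ a ball and $\tau_0>0$.

We also use Puiseux's theorem with parameters [13]. If $w$ is a bounded semialgebraic map on $V\times(0,\tau_0)$, then there are a ball $V'\subset V$, an integer $p\ge1$ and $\sigma_0>0$ such that $w(z,\sigma^p)$ extends analytically from $V'\times(0,\sigma_0)$ to $V'\times(-\sigma_0,\sigma_0)$.

### 3.1 Relaxing the constraints

A lift need not have Lagrange multipliers. The next lemma restores them by a relaxation under which the derivatives of the optimal value converge.

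**Lemma 3.1** *Let $U$ be an open ball, and let $q_0,\dots,q_m$ be analytic semialgebraic functions on $U\times\mathbb R^k$. Suppose that*

$$G(z)=\min_w\{q_0(z,w):q_l(z,w)\le0,\ l\ge1\}$$

*is attained for every $z\in U$. After suitable bounds $\pm w_j-R\le0$ are added to the constraints, there are a ball $V\subset U$, a set $I$ of at most $k$ constraint indices and, for all small $\tau>0$, analytic maps $w_\tau:V\to\mathbb R^k$ and $\lambda_\tau:V\to\mathbb R^I$ with these properties:*

(a) *$q_l(z,w_\tau(z))=\tau$ for $l\in I$;*

(b) *$\nabla_wq_0+\sum_{l\in I}\lambda_{\tau,l}\nabla_wq_l=0$ at $(z,w_\tau(z))$;*

(c) *as $\tau\to0$, the function $G_\tau(z)=q_0(z,w_\tau(z))$ and all its derivatives converge pointwise on $V$ to $G$ and its derivatives.*

*Proof* A semialgebraic selection of minimizers is bounded by some $R$ on a smaller ball. Restrict to that ball and add the bounds, which leaves $G$ unchanged there.

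For $0<\tau<1$, relax every constraint to $q_l\le\tau$. For fixed $z$, the relaxed feasible sets are compact and decrease to the original one as $\tau\to0$. The relaxed minimum therefore tends to $G(z)$. Choose a semialgebraic minimizer $w(z,\tau)$ of the relaxed problem. It is bounded by $R+1$.

Let $A(z,\tau)$ be its active set. Let $I(z,\tau)$ be the first subset of $A(z,\tau)$, in a fixed ordering, whose $w$-gradients form a basis of the span of all active $w$-gradients. On some product $V\times(0,\tau_0)$ both sets are constant, say $A$ and $I$. This gives (a) and $|I|\le k$. After shrinking again, $w(z,\sigma^p)$ is analytic across $\sigma=0$, which gives (c).

The Fritz John conditions supply nonnegative numbers $\mu_0$ and $\mu_l$ $(l\in A)$, not all zero, with

$$
\mu_0\nabla_wq_0+\sum_{l\in A}\mu_l\nabla_wq_l=0 .
$$

Differentiating $q_l(z,w(z,\tau))=\tau$ gives $\nabla_wq_l\cdot\partial_\tau w=1$ for $l\in A$. If $\mu_0=0$, it follows that $\sum_{l\in A}\mu_l=0$, a contradiction. Hence $\nabla_wq_0$ lies in the span of the gradients indexed by $I$. Its coefficients in that basis are analytic, which gives (b). □

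### 3.2 Differentiating with respect to the variables

For $y\in D$ and $\xi\in\mathbb R^n$, put $u_i=\nabla f_i(y)^\top\xi$ and $v_i=d_i^\top\xi/b_i(y)$. Then

$$f_i(y+s\xi)=f_i(y)+\frac{su_i}{1+sv_i}.$$

The cubic term of the Taylor expansion of $F$ at $y$ is therefore

$$
C_y(\xi)=\sum_{i=1}^Nu_iv_i^2. \tag{3.1}
$$

The least codimension of a linear subspace on which a cubic form vanishes is called its slice rank. A lift bounds this quantity.

**Proposition 3.2** *Suppose that a lift has $k$ auxiliary variables and $j$ nonlinear constraints, an equation being counted once. Then, for all $y$ in some ball in $D$, the form $C_y$ vanishes on a subspace of codimension at most $\min\{j,k\}$.*

*Proof* Apply Lemma 3.1 with $z=y$. Fix $\tau$, $y\in V$ and $\xi$, and put

$$
x(s)=\big(y+s\xi,\ w_\tau(y+s\xi)\big),\qquad \lambda(s)=\lambda_\tau(y+s\xi),\qquad L=q_0+\sum_{l\in I}\lambda_l(0)q_l .
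$$

Let $H$ and $H_l$ be the constant Hessians of $L$ and $q_l$. Primes denote derivatives at $s=0$. The vectors $x''$ and $x'''$ have zero $y$-component.

By (a), $G_\tau(y+s\xi)$ differs from $L(x(s))$ by a constant. Its third derivative at $0$ is thus $3H(x',x'')+\nabla L\cdot x'''$, and the last term vanishes by (b).

Differentiate (b) along $x(s)$ and pair the result with the $w$-component of $x''$. This gives

$$
H(x',x'')=-\sum_{l\in I}\lambda_l'\,\nabla q_l\cdot x''.
$$

Differentiating (a) twice gives $\nabla q_l\cdot x''=-H_l(x',x')$. Consequently,

$$
\frac{d^3}{ds^3}G_\tau(y+s\xi)\Big|_{s=0}=3\sum_{l\in I}\lambda_l'\,H_l(x',x'). \tag{3.2}
$$

Only nonlinear constraints contribute to (3.2). By (a), at most one of the two inequalities forming an equation belongs to $I$. So there are at most $\min\{j,k\}$ terms. Each $\lambda_l'$ is a linear form in $\xi$, and (3.2) vanishes on the common kernel of the forms that occur. Now let $\tau\to0$, using (c) and the compactness of the Grassmannian. □

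### 3.3 Differentiating with respect to the data

Regard $\theta=(c_{01},\dots,c_{0N})$ as a parameter, keep all other data fixed, and write $F_\theta$ for the objective. Then $\partial F_\theta/\partial\theta_i=1/b_i$.

**Proposition 3.3** *Suppose that $\{\theta:\kappa(F_\theta)\le k\}$ is not a null set. Then, for every $r\ge1$, the functions $\prod_{i\in S}1/b_i$ with $|S|=r$ span a space of dimension at most*

$$
\binom{k+r}{r}\binom{n+k+2r}{2r}. \tag{3.3}
$$

*Proof* By adding unused variables we may assume that the lifts have exactly $k$ of them. For fixed $m$, condition (1.1) is a semialgebraic condition on $\theta$ and the coefficients of $q_0,\dots,q_m$. For some $m$, the set of $\theta$ for which it can be met has positive measure. On some ball of parameters we can therefore choose lifts whose coefficients are analytic semialgebraic functions of $\theta$.

Apply Lemma 3.1 with $z=(y,\theta)$. Choose a product of balls $V_1\times V_2\subset V$ and fix $\theta\in V_2$. By (a),

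$$G_\tau=q_0+\sum_{l\in I}\lambda_{\tau,l}(q_l-\tau).$$

When we differentiate this in $\theta_i$, the derivatives of $\lambda_\tau$ drop out by (a) and those of $w_\tau$ by (b). Thus

$$
\varphi_{i,\tau}(y):=\frac{\partial G_\tau}{\partial\theta_i}
=\frac{\partial q_0}{\partial\theta_i}(y,w_\tau)+\sum_{l\in I}\lambda_{\tau,l}\,\frac{\partial q_l}{\partial\theta_i}(y,w_\tau).
$$

Since $\theta$ is fixed, the right side is a polynomial with constant coefficients. It has degree at most one in the at most $k$ functions $\lambda_{\tau,l}$, and degree at most two in the $n+k$ components of $(y,w_\tau)$. A product of $r$ such expressions has degrees at most $r$ and $2r$. Counting monomials shows that these products span a space of functions on $V_1$ of dimension at most (3.3).

By (c), $\varphi_{i,\tau}\to1/b_i$ pointwise. Linear independence of finitely many functions is witnessed by a nonzero determinant of their values, so the dimension cannot increase in the limit. Finally, a linear relation between rational functions on $V_1$ holds identically. □

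## 4 Lower bounds

### 4.1 Many variables

The next theorem contains Theorem 1.2(ii).

**Theorem 4.1** *If $c_1,\dots,c_N,d_1,\dots,d_N$ are linearly independent, every lift has at least $N$ auxiliary variables and at least $N$ nonlinear constraints.*

*Proof* Since $\nabla f_i=(c_i-f_id_i)/b_i$, the $2N$ linear forms $u_i,v_i$ in (3.1) are independent at every $y\in D$. By Proposition 3.2, it suffices to show that a subspace $E\subset\mathbb R^{2N}$ on which $\sum_i u_iv_i^2$ vanishes has dimension at most $N$.

Let $E_1$ be the projection of $E$ to the $v$-coordinates, let $r=\dim E_1$, and let $E_0=\{u:(u,0)\in E\}$. For $(u',v)\in E$ and $u\in E_0$, comparing the values at $(u'+u,v)$ and $(u',v)$ gives $\sum_i u_iv_i^2=0$. Some $r$ coordinates can be prescribed freely on $E_1$, so the vectors $(v_1^2,\dots,v_N^2)$ with $v\in E_1$ span at least $r$ dimensions. Hence $\dim E_0\le N-r$, and $\dim E\le N$. □

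When $n<2N$, the forms $u_i,v_i$ are dependent. We then use a dimension count.

**Lemma 4.2** *Let $M\ge1$ and $e=\lceil(6M^4)^{1/5}\rceil$. For all complex $M\times M$ matrices $T$ outside a proper algebraic subset, the form $\sum_{i=1}^M(Tv)_iv_i^2$ vanishes on no $e$-dimensional subspace of $\mathbb C^M$.*

*Proof* We may assume $e\le M$. Put $g=\lceil(6Me)^{1/3}\rceil$, so that

$$
\binom{g+2}{3}>Me,\qquad M(g-1)<e^2. \tag{4.1}
$$

Let $X$ be the space of linear forms on $\mathbb C^e$.

We first claim that, for any space $J$ of cubic forms on $\mathbb C^e$ with $\dim J\le Me$ and any $\delta\ge0$, the set

$$
Y=\{v\in X:\dim(J+v^2X)=\dim J+\delta\}
$$

has dimension at most $\delta+g-1$. Suppose instead that $\dim Y\ge\delta+g$. Then $e\ge\delta+g$. For $v\in Y$, the space $K_v=\{u\in X:uv^2\in J\}$ has dimension $e-\delta\ge g$ and varies continuously with $v$.

Take a smooth point $v^0$ on a component of $Y$ of largest dimension. Choose a linear map $\pi$ from $X$ to the linear forms in $g$ variables that is surjective both on $K_{v^0}$ and on the tangent space of $Y$ at $v^0$. As $v$ varies near $v^0$ in $Y$, its image $\pi(v)$ fills an open set, and $\pi$ stays surjective on $K_v$. The image of $J$ under the induced substitution thus contains $\bar u\bar v^2$ for every $\bar u$ and an open set of $\bar v$. These products span all cubics in $g$ variables. This contradicts (4.1) and proves the claim.

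For a tuple $v=(v_1,\dots,v_M)\in X^M$, put $J_i=v_1^2X+\dots+v_i^2X$, with $J_0=0$, and $\delta_i=\dim J_i-\dim J_{i-1}$. Choose the $v_i$ one at a time. By the claim, the tuples with prescribed $\delta_1,\dots,\delta_M$ form a set of dimension at most $\dim J_M+M(g-1)$.

A tuple that spans $X$ parametrizes an $e$-dimensional subspace of $\mathbb C^M$, and every such subspace arises in this way. For a spanning tuple, the linear map $T\mapsto\sum_i(Tv)_iv_i^2$ has image $J_M$, so its kernel has dimension $M^2-\dim J_M$. The pairs $(T,v)$ with $v$ spanning and $T$ in this kernel therefore form a set of dimension at most

$$M^2+M(g-1)<M^2+e^2.$$

Every nonempty fibre over $T$ contains a free orbit of $GL_e(\mathbb C)$, of dimension $e^2$. Hence the matrices that occur form a constructible set of dimension less than $M^2$. □

**Theorem 4.3** *Suppose that $d_1,\dots,d_M$ are linearly independent. For almost all numerators, every lift has more than $M-(6M^4)^{1/5}$ auxiliary variables, and more than that many nonlinear constraints.*

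*Proof* Let $e$ be as in Lemma 4.2. There is nothing to prove if $e>M$. Otherwise let $Z$ be the set of cubic forms on $\mathbb C^n$ that vanish on a subspace of codimension at most $M-e$. It is algebraic, because the Grassmannian is projective.

Fix an interior point $y^0$ of $D$. The forms $u_i$ at $y^0$ depend linearly on the numerators and can be prescribed arbitrarily. Take a real matrix $T$ as in Lemma 4.2, and choose $u_i=(Tv)_i$ for $i\le M$ and $u_i=0$ for $i>M$. Since $v_1,\dots,v_M$ are independent, $C_{y^0}\notin Z$ for this choice. Hence $C_{y^0}\notin Z$ for almost all numerators.

For these numerators, $C_y\notin Z$ on a dense set of $y$, since $C_y$ is rational in $y$. Proposition 3.2 now gives

$$\min\{j,k\}\ge M-e+1>M-(6M^4)^{1/5}.\qquad □$$

### 4.2 Many ratios

Proposition 3.2 cannot give a bound larger than $n$. To pass that point we vary the data.

**Theorem 4.4** *Let $N\ge n$ and let the denominators be in general position. For every choice of $c_1,\dots,c_N$ and almost all $(c_{01},\dots,c_{0N})$, the number $k=\kappa(F)$ satisfies*

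$$
\binom Nn\le\binom{k+n}{n}\binom{k+3n}{2n}. \tag{4.2}
$$

*In particular, $k\ge\frac12n^{2/3}N^{1/3}-3n$.*

*Proof* For $|S|=n$, let $y_S$ be the common zero of the $b_i$ with $i\in S$. The polynomial $\prod_{i\notin S}b_i$ is nonzero at $y_S$ and vanishes at every other $y_{S'}$. This is the interpolation property used by Chung and Yao [14]. These polynomials are therefore linearly independent. Dividing by $\prod_ib_i$ shows that the $\binom Nn$ functions $\prod_{i\in S}1/b_i$ are independent too.

By Proposition 3.3 with $r=n$, each $k$ that violates (4.2) occurs only for a null set of parameters.

Finally, the estimates $(a/b)^b\le\binom ab\le(3a/b)^b$ turn (4.2) into

$$\frac Nn\le\frac{27(k+3n)^3}{4n^3}.$$

The last assertion follows because $4/27>1/8$. □

*Proof of Theorem 1.2(iii)* The first inequality is Theorem 4.3. The exceptional numerators in Theorem 4.4 form a countable union of semialgebraic sets, so they form a null set by Fubini's theorem.

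If $N\ge12^3n$, Theorem 4.4 gives $\kappa(F)\ge\frac14n^{2/3}N^{1/3}$. Otherwise $M^{2/3}N^{1/3}\le12M$. For almost all numerators $F$ is not a quadratic polynomial, by (3.1), so

$$\kappa(F)\ge\max\{1,\ M-(6M^4)^{1/5}\}.$$

This is at least an absolute positive constant times $M$. □

**Remark 4.5** All the lower bounds remain valid if a lift may also use finitely many integer variables that are not counted. For each value of those variables, the points $y$ at which the resulting continuous program attains $F(y)$ form a semialgebraic set. Countably many such sets cover $D$, so one of them contains a ball with rational centre and radius. Our proofs use (1.1) only on a ball, and there are countably many balls of this kind.

## 5 Numerical values of the bounds

In the random tests of [1], all constant terms equal one number $c>0$, and the entries of $c_i$ and $d_i$ are drawn from $[0,1]$. Suppose that these entries are independent and uniform and that $D$ has interior points. The denominators are then in general position almost surely. Adding a multiple of $b_i$ to $a_i$ does not change $\kappa(F)$, and the map

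$$(c_i,t_i)\mapsto(c_i+t_id_i,\ c+t_ic)$$

is an affine isomorphism. Hence (4.2) holds almost surely for this family as well.

Table 1 evaluates (2.1) and (4.2) at the largest sizes tested in [1]. A variable carrying the objective is not counted in any row.

**Table 1** Numbers of auxiliary variables for $n=3$

| $N$ | 600 | 800 | 1000 | 1200 | 1500 |
|---|---|---|---|---|---|
| Reformulation of [1] | 600 | 800 | 1000 | 1200 | 1500 |
| Theorem 2.1 | 143 | 173 | 196 | 220 | 247 |
| Parameters $(B,K)$ | (3, 14) | (3, 14) | (3, 17) | (3, 17) | (4, 23) |
| Almost sure lower bound | 13 | 15 | 16 | 18 | 19 |

These figures measure dimension only. The smaller lifts have denser constraints and larger coefficients, and we make no claim about the running time of a solver on them.

## 6 Results and discussion

In every fixed dimension, an exact quadratic reformulation of (FP) needs only a sublinear number of auxiliary variables. For generic data on a polytope with interior points, the least number is $\Theta(N^{1/3})$ when $n=1$, is $(1-o(1))N$ when $n\ge N$, and is exactly $N$ when $n\ge2N$.

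Two gaps remain. For fixed $n\ge2$ we have located the exponent of $N$ only between $1/3$ and $n/(n+2)$. Also, the first $N$ at which a generic instance needs fewer than $N$ variables is larger than $n/2$ and at most $n^2+n+2$, and we have not determined its order.
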